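# Relaxed steepest descent need not have an asymptotic rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Steepest descent with a fixed relaxation coefficient $\gamma\in(0,1)$ is considered for a positive definite quadratic function in $\mathbb R^d$. We show that, for every $\gamma$, its asymptotic rate of convergence can fail to exist. For $d\ge5$ this happens on a non-empty open set of Hessians and starting points. For $d=2$ there are arbitrarily large condition numbers at which it happens for almost every starting point. The mean rate then oscillates between the best possible value $(1-\gamma)^2$ and the worst-case rate of the unrelaxed algorithm. For $d\ge4$ there is a non-empty open set of Hessians with at least $2^{\lfloor d/2\rfloor-1}$ attracting cycles, all with different rates. The results on open sets come from a realisation theorem: for suitable Hessians and starting points, the renormalised algorithm approximates the replicator equation of any given matrix game with $d-2$ strategies.

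**Key words** Steepest descent; relaxation; renormalisation; rate of convergence; replicator equation; time averages.

**AMS math. subject class.** 90C25, 65F10, 37N40, 37E05.

## 1 Introduction: is there a rate?

Let $f(x)=\frac12x^TAx$, where $A$ is symmetric with eigenvalues $0<\lambda_1<\dots<\lambda_d$ and condition number $\rho=\lambda_d/\lambda_1$. Steepest descent with relaxation coefficient $\gamma$ is

$$x^{(k+1)}=x^{(k)}-\gamma\,\frac{(g^{(k)})^Tg^{(k)}}{(g^{(k)})^TAg^{(k)}}\,g^{(k)},\qquad g^{(k)}=Ax^{(k)}. \tag{1}$$

In an orthonormal eigenbasis, the weights $z_i^{(k)}=(g_i^{(k)})^2/\|g^{(k)}\|^2$ form a dynamical system on a simplex, the *renormalised process*. The mean rate over $k$ iterations is

$$R_k=\left(f(x^{(k)})/f(x^{(0)})\right)^{1/k},$$

and the *asymptotic rate* is $\lim R_k$. A relaxed step achieves the fraction $\gamma(2-\gamma)$ of the decrease of an exact step, so $R_k\ge(1-\gamma)^2$.

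For $\gamma=1$, unless the algorithm terminates, the renormalised process tends to a two-point cycle [1, 14]. The rate then exists, and its worst value is

$$R_{\max}=\left(\frac{\rho-1}{\rho+1}\right)^2 .$$

For $\gamma<1$, Pronzato, Wynn and Zhigljavsky [14, Section 5] report that the process is either chaotic or attracted to a periodic orbit common to almost all starting points; see also [15, Remark 3]. They plot the asymptotic rate against $\gamma$ for $d=2$, and find values well below $R_{\max}$. Later work examined the chaotic behaviour [4] and the concentration of the gradient on a few eigenvectors [3]. We know of no earlier result deciding whether the rate exists for almost every starting point, or whether attracting cycles can coexist. The nearest result in spirit concerns another algorithm: the Barzilai–Borwein method fails to converge superlinearly on an open set of quadratic problems [9].

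We show that the observations of [14] cannot be made into general theorems, whatever $\gamma\in(0,1)$ is chosen. Section 2 finds an approximation of every replicator equation inside (1). Section 3 deduces that exponentially many attracting cycles can coexist. Section 4 deduces that for $d\ge5$ the rate can fail to exist in a way that survives small changes of $A$, $\gamma$ and $x^{(0)}$. Section 5 gives a lower bound for $d=2$: at certain arbitrarily large condition numbers, $\limsup R_k\ge R_{\max}$ for almost every starting point, although $\liminf R_k=(1-\gamma)^2$.

Several ingredients come from elsewhere. Games with many stable equilibria appear in [2]. Divergence of time averages under cyclic competition is studied by May and Leonard [11] and Gaunersdorfer [5]. Section 5 adapts the parameter selection of Johnson [8] and of Hofbauer and Keller [6] for the logistic family. The main new step is to obtain an arbitrary game from (1), whose only parameters are $\gamma$ and the eigenvalues.

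## 2 Realisation theorem

For a real $m\times m$ matrix $B$ and a probability vector $p$, the *mean payoff* is $\pi(p)=p^TBp$. The *replicator equation* is $\dot p_i=p_i[(Bp)_i-\pi(p)]$, see [7].

**Theorem 1** *Let $\gamma_0\in(0,1)$, $m\ge2$, $d=m+2$ and $\eta>0$, and let $B$ be a real $m\times m$ matrix. There exist an integer $n\geq1$, constants $\nu_1,\dots,\nu_m,\tau,\tau',C>0$ with $\tau<\eta$, a real number $H_*$, and an open set $\mathcal U$ of positive weights $z$, with the following properties.*

*The map $p_i=\nu_iz_{i+1}/\sum_{j=1}^m\nu_jz_{j+1}$ sends $\mathcal U$ onto the set of positive probability vectors. For all $\gamma$ near $\gamma_0$, all $A$ in a non-empty open set and all $z^{(0)}\in\mathcal U$, its values $p^{(l)}$ at the iterations $nl$ satisfy*

$$\left|\log\frac{p_i^{(l+1)}}{p_i^{(l)}}-\tau\left[(Bp^{(l)})_i-\pi(p^{(l)})\right]\right|\le\eta\tau, \tag{2}$$

*and, for $l<l'$,*

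$$\left|\log\frac{f(x^{(nl')})}{f(x^{(nl)})}-\sum_{j=l}^{l'-1}\left[H_*+\tau'\pi(p^{(j)})\right]\right|\le\eta\tau'(l'-l)+C. \tag{3}$$

**Proof.**

We take $\gamma=\gamma_0$ until the last paragraph. Scaling $A$ does not change (1), so write

$$\lambda_1=1,\qquad \lambda_{j+1}=1+\frac{1-\gamma}{\gamma}\,c_j\quad(1\le j\le m),\qquad \rho=1+(1-\gamma)N .$$

Use the coordinates $\zeta_j=z_{j+1}/z_1$ and $y=z_d/(1-z_d)$, and put $Z=1+\sum_j\zeta_j$. One iteration multiplies $g_i$ by $1-\gamma\lambda_i/\mu$, where $\mu=\sum_i\lambda_iz_i$. In terms of

$$b=\frac{1-\gamma}{\mu-\gamma}=\frac{1+y}{1+(N+1)y+(\gamma Z)^{-1}\sum_jc_j\zeta_j}, \tag{4}$$

it becomes

$$\zeta_j'=e^{h_j(b)}\zeta_j,\qquad y'=(1-\gamma Nb)^2\,y\,\frac{Z}{Z'},\qquad (g_1')^2=e^{h_0(b)}g_1^2, \tag{5}$$

where

$$h_j(b)=2\log|1-c_jb|\quad(j\ge1),\qquad h_0(b)=2\log\frac{1-\gamma}{1-\gamma+\gamma b}.$$

On the invariant edge $\zeta=0$ we obtain $y'=F(y)$, with

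$$F(y)=y\left(\frac{\rho\,(y-y_*)}{1+(N+1)y}\right)^2,\qquad y_*=\frac{\gamma N-1}{\rho}. \tag{6}$$

The derivative of $F$ in the variable $\log y$ is

$$E(y)=\frac{yF'(y)}{F(y)}=\frac{y+y_*}{y-y_*}+\frac{2}{1+(N+1)y}. \tag{7}$$

Let $N$ be large. On $(0,y_*)$ the function $E$ decreases from $1$ to $-\infty$, so $F$ has a single critical point $y_c$ there, a maximum. On $[y_*,\infty)$ the map $F$ increases from $0$ to $\infty$, and we denote its inverse by $J_N$. If $N\to\infty$ with $Ny$ in a compact subset of $(0,\infty)$, then uniformly

$$b=\frac1{1+Ny}+o(1),\qquad E(y)=2b-1+o(1),\qquad \frac{F(y)}{\gamma^2N}=b(1-b)+o(1). \tag{8}$$

In particular $b(y_c)\to\frac12$ and $F(y_c)\sim\gamma^2N/4$.

The argument has four parts. In **(i)** we construct cycles of $F$ through $y_c$ with prescribed long steps. In **(ii)** we compute their response to small weights $\zeta_j$. In **(iii)** we choose the steps so that this response encodes $B$. In **(iv)** we derive (2) and (3).

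**(i).** Let $\beta_0=\frac12$ and $\beta_1,\dots,\beta_r\in(0,1)\setminus\{\frac12\}$. We claim that, after an arbitrarily small change of $\beta_1,\dots,\beta_r$, there is a sequence $N\to\infty$ along which $F$ has an orbit $y_0=y_c,y_1,\dots,y_n=y_c$ with the following properties. Here $b_k=b(y_k)$ and $E_k=E(y_k)$.

* (a) $n=O(\log N)$, and $b_{k_l}\to\beta_l$ at some times $0=k_0<\dots<k_r<n$. These steps are called *long*.
* (b) At the other steps, called *short*, $b_k=O(1/N)$ and $|E_k|\ge1$.
* (c) Each of the times $k_1,\dots,k_r,n$ is immediately preceded by a short step at which $|E_k|\to\infty$. Moreover $G=E_1\cdots E_{n-1}\to-\infty$.

Put $\alpha=(1-\gamma)^2$ and $y_\infty=\gamma/(1-\gamma)$. Locally uniformly on $(0,\infty)$, $F$ tends to
$$F_\infty(y)=\alpha(y-y_\infty)^2/y .$$
The inverses of $F$ on $[y_c,y_*]$ and on $[y_*,\infty)$ therefore tend to the two inverse branches of $F_\infty$, uniformly on bounded sets.

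The set $\mathcal Z$ of points that $F_\infty$ eventually maps to $0$ is dense. Indeed, suppose that no image of some interval contains $y_\infty$. The derivative of $F_\infty$ in $\log y$ is $(y+y_\infty)/(y-y_\infty)$, so the logarithmic lengths of the images increase. Since $F_\infty(y)\le\alpha y$ above $y_\infty$, infinitely many images lie below $y_\infty$. Their predecessors lie in the compact set $\{F_\infty\le y_\infty\}\subset(0,\infty)$, where the expansion is uniform and logarithmic lengths are bounded. This is a contradiction.

The iterates $J_N^q(y)$ grow geometrically, uniformly in large $N$, and $\log(\alpha J_N(y)/y)=O(1/y+1/N)$ for large $y$. Hence

$$\alpha^qJ_N^q(y)\to\Lambda(y)\qquad(q\to\infty,\ q/N\to0)$$

locally uniformly on $[0,\infty)$, with $\Lambda$ positive and continuous. Also $\Lambda\circ J_\infty=\Lambda/\alpha$, so $\Lambda$ is unbounded and the closure of $\Lambda(\mathcal Z)$ contains a half-line. Choose $e_0\in\mathcal Z$ with $\Lambda(e_0)$ large. After a small change of $\beta_1,\dots,\beta_r$, there are $e_l\in\mathcal Z$ with

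$$\Lambda(e_l)=4\beta_l(1-\beta_l)\Lambda(e_0).$$

Set $N=4t\gamma^{-2}\alpha^{-q}\Lambda(e_0)$, where $q\to\infty$ and $t$ ranges over a small fixed interval around $1$. We construct the orbit backwards from $y_n=y_c=o(1)$. Apply the inverse branches of $F$ corresponding to those of $F_\infty$ that lead from $0$ to $e_r$, and then apply $J_N^q$. The result is
$$\gamma^2N\,[\beta_r(1-\beta_r)/t+o(1)].$$
By (8) it has a preimage of order $1/N$ with $b(1-b)=\beta_r(1-\beta_r)/t+o(1)$ and with $b$ on the same side of $\frac12$ as $\beta_r$.

Repeat this with $e_{r-1},\dots,e_1$. Then repeat it with $e_0$, omitting the last preimage. We arrive at $y_1=\gamma^2N[1/(4t)+o(1)]$. This point is continuous in $t$, and the errors are uniform in $t$. The intermediate value theorem gives $t=t_q\to1$ with $y_1=F(y_c)$.

This proves (a). The remaining points are bounded away from $0$, so (4) and (7) give (b). The predecessor of a long step tends to $y_\infty$, so $|E|\to\infty$ there, and $|G|\to\infty$ follows from (b) and (8). Finally, the very first preimage may be taken on either side of $y_*$. This choice changes the sign of $E_{n-1}$ and of no other factor, so we can arrange $G<0$.

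**(ii).** Suppose that along this sequence each $c_j$ tends to a positive limit different from all the $1/\beta_l$. Linearise (4) and (5) along the cycle. Let $u_k$ and $\dot b_k$ be the variations of $\log y$ and $b$. An initial variation $\zeta$ becomes $\zeta_{jk}=\zeta_j\prod_{k'<k}(1-c_jb_{k'})^2$ at time $k$. Define

$$v_k=u_k+\frac{b_k}{\gamma(1-b_k)}\sum_jc_j\zeta_{jk},\qquad \chi_j(b)=\frac{c_jb}{\gamma(1-b)}+(1-c_jb)^2-1. \tag{9}$$

Differentiation gives the exact relations

$$\dot b_k=-\frac{b_k(1-b_k)}{1+y_k}\,v_k,\qquad u_{k+1}=E_kv_k-\sum_j\chi_j(b_k)\zeta_{jk}. \tag{10}$$

For the second, note that the variation of $2\log|1-\gamma Nb|$ is proportional to $v_k$. The case $\zeta=0$ shows that the coefficient is $E_k-1$.

Since $E_0=0$, the final value $u_n$ is a linear form $U(\zeta)$, independent of $u_0$. We need the *periodic response*, for which $u_0=u_n=U(\zeta)$.

Regard $v_0$ and $\zeta$ temporarily as independent variables. Determine $u_0$ by (9), set $u_n=u_0$, and solve (9) and (10) backwards for $k=n-1,\dots,1$. All quantities are then linear forms in $(v_0,\zeta)$, and the following estimates refer to their coefficients. At a short step,
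$$u_k=u_{k+1}/E_k+O(1/N),\qquad v_k=u_k+O(1/N).$$
By (a)–(c) and backward induction, $u_k$ and $v_k$ are $o(1)$ at short steps and $O(1)$ at long steps. The sum of the $|\dot b_k|$ over short steps is therefore $o(1)$. At long steps, (8) and (10) give

$$\dot b_0=-\frac{v_0}4+o(1),\qquad \dot b_{k_l}=\sum_j\psi_j(\beta_l)\,\zeta_{jk_l}+o(1)\quad(l\ge1),$$

where
$$\psi_j(\beta)=\frac{\beta(1-\beta)}{1-2\beta}\,\chi_j(\beta).$$

Consequently, for $i=0,\dots,m$,

$$\sum_{k<n}h_i'(b_k)\dot b_k=-\frac{\kappa_i}4v_0+\sum_jM_{ij}\zeta_j, \tag{11}$$

with coefficients $\kappa_i\to h_i'(\frac12)$ and

$$M_{ij}\to M_{ij}^0=\sum_{l=1}^rh_i'(\beta_l)\,\psi_j(\beta_l)\prod_{0\le l'<l}(1-c_j\beta_{l'})^2. \tag{12}$$

It remains to impose (10) at $k=0$, namely $u_1=-\sum_j\chi_j(b_0)\zeta_j$. In the backward solution the coefficient of $v_0$ in $u_1$ is exactly $1/G$, and those of the $\zeta_j$ are $o(1)$. The periodic response thus satisfies (11) with

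$$v_0=|G|\sum_j\nu_j\zeta_j,\qquad \nu_j\to\chi_j(\tfrac12). \tag{13}$$

**(iii).** Fix a small $\delta>0$ and numbers $c_1<\dots<c_m$ in $(6,6+\delta)$ with $c_1/c_m>\gamma$. Then $h_0'(\frac12)<0$, and for $i,j\ge1$,

$$h_i'(\tfrac12)=6+O(\delta),\qquad\chi_j(\tfrac12)>0,\qquad\psi_j(1/c_i)>0 .$$

The last inequality follows from $\chi_j(b)=c_jb\,[\gamma^{-1}(1-b)^{-1}-2+c_jb]$ and $\gamma^{-1}-2+\gamma>0$.

Extend $B$ by a row $B_{0j}=0$. We shall find $\beta_1,\dots,\beta_r$ and $K>0$ such that every $c_j$ is a simple zero of
$$\Pi(c)=2\sum_{l=0}^r\log|1-c\beta_l|,$$
and

$$\left|\frac{M^0_{ij}}{Kh_i'(\frac12)\chi_j(\frac12)}-B_{ij}\right|<\delta\qquad(0\le i\le m,\ 1\le j\le m). \tag{14}$$

A *word* $\mathbf b=(\beta_1,\dots,\beta_r)$ is a finite sequence of letters in $(0,1)\setminus\{\frac12,1/c_1,\dots,1/c_m\}$. Let $W(\mathbf b)$ be the diagonal matrix with entries $\prod_{l\ge1}(1-c_j\beta_l)^2$. Let $L(\mathbf b)$ be the matrix (12) with the factor $l'=0$ omitted. Then $M^0=L(\mathbf b)W_0$, where $W_0=\operatorname{diag}((1-c_j/2)^2)$, and concatenation obeys

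$$L(\mathbf b\mathbf b')=L(\mathbf b)+L(\mathbf b')W(\mathbf b). \tag{15}$$

*Every positive diagonal matrix equals some $W(\mathbf b)$.* The logarithms of the diagonals form an additive semigroup in $\mathbb R^m$. A letter near $1$ gives a vector with positive entries. A letter near $1/c_j$ gives a vector pointing almost along the negative $j$-th axis. These $m+1$ vectors positively span $\mathbb R^m$, so every vector is within a fixed distance of a non-negative integer combination of them.

For a word of $m$ distinct letters, the Jacobian $h_j'(\beta_l)=2/(\beta_l-1/c_j)$ is a non-singular Cauchy matrix. The semigroup therefore contains a ball, hence balls of arbitrarily large radius. Adding the integer combinations to a large ball covers $\mathbb R^m$.

We may always begin a word with $m$ distinct letters and then vary them. Thus a sequence of diagonal matrices with a positive limit is eventually realised by a convergent sequence of words of fixed length.

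*Every matrix whose row $0$ vanishes can be approximated.* Call $\mathbf b$ *neutral* if $W(\mathbf b)=I$. Let $\mathcal K$ be the closure of the positive multiples of the matrices $L(\mathbf b)$ with $\mathbf b$ neutral. By (15), $\mathcal K$ is a convex cone. If $\mathbf b$ is neutral and $W(\mathbf a')=W(\mathbf a)^{-1}$, then $\mathbf a\mathbf b^q\mathbf a'$ is neutral and
$$L(\mathbf a\mathbf b^q\mathbf a')=qL(\mathbf b)W(\mathbf a)+O(1).$$
Hence $\mathcal K$ is invariant under right multiplication by positive diagonal matrices and, being closed, by non-negative ones.

Fix $i\ge1$. Take $\mathbf a$ such that $W(\mathbf a)$ has $i$-th entry $4$ and all other diagonal entries $1$, and let $\beta=(1\pm2^{-q})/c_i$. The matrices $W(\beta\,\mathbf a^q)$ have a positive limit, so a convergent sequence of words completes $\beta\,\mathbf a^q$ to a neutral word $\mathbf b_{i,q}$. All its partial products are bounded. Therefore row $i$ of $L(\mathbf b_{i,q})$ has entries
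$$\pm2^{q+1}c_i\psi_j(1/c_i)+O(q),$$
and the other rows are $O(q)$. Dividing by $2^q$, passing to the limit and selecting a column, we find both signs of every matrix unit of row $i$ in $\mathcal K$. Thus $\mathcal K$ contains every matrix whose row $0$ vanishes.

*The zeros can be made simple.* The contribution of $\mathbf b_{i,q}$ to $\Pi'(c_j)$ is $\pm2^{q+1}/c_i+O(q)$ for $j=i$, and $O(q)$ otherwise. So for a fixed large $q$ the neutral word $\mathbf d=\mathbf b_{1,q}\cdots\mathbf b_{m,q}$ makes a non-zero contribution at every $c_j$.

Choose a neutral $\mathbf b$ for which $L(\mathbf b)W_0$ satisfies (14) with some $K$, and choose $\mathbf a_0$ with $W(\mathbf a_0)=W_0^{-1}$. The word $\mathbf b^{s}\mathbf d^{s'}\mathbf a_0$ has $\Pi(c_j)=0$ for all $j$. For $s$ large and $0\le s'\le m$, it satisfies (14) with $sK$ in place of $K$. Each requirement $\Pi'(c_j)\ne0$ excludes at most one $s'$, so a suitable word exists.

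**(iv).** Apply (i) to this word. The small change of its letters moves the simple zeros $c_j$ slightly and preserves (14). By (a) and (b), the functions $\Pi_N(c)=2\sum_{k<n}\log|1-cb_k|$ converge to $\Pi$ in $C^1$ near each $c_j$. We may therefore take the $c_j$ to be simple zeros of $\Pi_N$. The cycle itself does not depend on them.

Now fix $N$ so large that $\nu_j>0$, $\kappa_0<0$, $\kappa_i=6+O(\delta)$ for $i\ge1$, and

$$\theta=\frac{4K}{|G|}<\delta,\qquad \tilde B_{ij}=\frac{M_{ij}}{K\kappa_i\nu_j}\quad\text{satisfies}\quad|\tilde B_{ij}-B_{ij}|<\delta .$$

For small $\varepsilon>0$, move each $c_j$ so that $\Pi_N(c_j)=\varepsilon\kappa_j$. Introduce coordinates $(w,\xi)$ by

$$\varepsilon\xi_j=\tfrac14|G|\nu_j\zeta_j,\qquad\varepsilon w=\log(y/y_c)-U(\zeta),$$

and put

$$S=\sum_j\xi_j,\qquad p=\xi/S,\qquad\Phi_i(\xi)=1-S+\theta(\tilde B\xi)_i\quad(0\le i\le m).$$

Let $H_i$ be the sum of $h_i(b)$ over $n$ iterations starting from $(w,\xi)$. From now on a prime denotes the value after these $n$ iterations. Taylor's formula, (11) and (13) give

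$$\begin{aligned}
w'&=O(\varepsilon),\qquad \xi_i'=\xi_ie^{H_i}\quad(i\ge1),\\
H_i&=\varepsilon\{\kappa_i\Phi_i(\xi)+\sigma_iw+O(\varepsilon)\}\quad(i\ge1),\\
H_0&=H_*+\varepsilon\{\kappa_0\Phi_0(\xi)+\sigma_0w+O(\varepsilon)\}.
\end{aligned}\tag{16}$$

Here the $\sigma_i$ are constants and $H_*=\sum_{k<n}h_0(b_k)-\varepsilon\kappa_0$. On compact sets, each $O(\varepsilon)$ is $\varepsilon$ times a smooth function of $(w,\xi,\varepsilon)$. The first relation holds because $\log(y'/y_c)$ and $U(\zeta')$ both equal $U(\zeta)+O(\varepsilon^2)$.

Let $D=1+\max|B_{ij}|$, and consider the compact set

$$\mathcal R=\{|w|\le\sqrt\varepsilon,\ \ \xi\ge0,\ \ |S-1|\le3D\theta\}.$$

For small $\delta$ we have $|(\tilde B\xi)_i|\le D$ on $\mathcal R$. One return changes $S$ by $O(\varepsilon)$. If $|S-1|\ge2D\theta$, every $\Phi_i$ has the sign of $1-S$ and modulus at least $D\theta$, so $S$ moves towards $1$. Hence, for small $\varepsilon$, $\mathcal R$ is mapped into itself, with strict inequalities for $w'$ and $S'$.

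With $\varepsilon$ small enough, (16) gives on $\mathcal R$

$$H_i=6\varepsilon\{1-S+\theta(Bp)_i+O(\delta\theta)\}\quad(i\geq1),\qquad H_0=H_*+\varepsilon\kappa_0\{1-S+O(\delta\theta)\},$$

where the implied constants depend only on $B$. Also $\log(S'/S)=\sum_ip_iH_i+O(\varepsilon^2)$. Setting $\tau=6\varepsilon\theta$ and $\tau'=-\kappa_0\varepsilon\theta$, we obtain

$$\begin{aligned}
H_i-\log(S'/S)&=\tau\{(Bp)_i-\pi(p)+O(\delta)\},\\
H_0-\tfrac{\kappa_0}{6}\log(S'/S)&=H_*+\tau'\{\pi(p)+O(\delta)\}.
\end{aligned}\tag{17}$$

Choose $\delta$ so that these $O(\delta)$ terms are less than $\eta$ in modulus, and $\varepsilon$ so that also $\tau<\eta$. Let $\mathcal U$ be the interior of $\mathcal R$. The first line of (17) is (2). The second sums to (3), because $\log S$ and $\log(f/g_1^2)$ are bounded on $\mathcal R$.

Finally, the invariance of $\mathcal R$ and the bounds in (17) are strict inequalities between continuous functions on a compact set. With $(w,\xi)$ kept fixed as functions of $z$, they persist under small changes of $\gamma$ and of the eigenvalues. ∎

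**Remark 1** The $m^2$ entries of $B$ are encoded in the itinerary of the cycle, and hence in the fine tuning of $\rho$. The condition numbers obtained are large and the open sets are small. The theorem makes no claim about typical Hessians.

## 3 Coexistence of attractors

**Theorem 2** *Let $\gamma\in(0,1)$ and $d\ge4$. For all $A$ in a non-empty open set, the renormalised process has at least $2^{\lfloor d/2\rfloor-1}$ attracting cycles. Each attracts a non-empty open set of starting points, and their asymptotic rates are pairwise different.*

**Proof.**

Split $\{1,\dots,m\}$, $m=d-2$, into $q=\lfloor m/2\rfloor$ groups of at least two elements. Define

$$B_{ij}=2^{-j}-\begin{cases}1&\text{if } i=j,\\ 2&\text{if $i\ne j$ are in the same group},\\0&\text{otherwise},\end{cases}$$

and carry out the construction of Section 2 with $\delta$ small.

Let $\Sigma$ contain one index from each group. There are at least $2^q$ such sets. The uniform probability vector on $\Sigma$ has mean payoff
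$$\pi_\Sigma=\frac1q\Big(\sum_{j\in\Sigma}2^{-j}-1\Big),$$
and these numbers are distinct. It satisfies $(Bp)_i=\pi_\Sigma$ on $\Sigma$ and $(Bp)_i=\pi_\Sigma-1/q$ outside $\Sigma$.

Consider the equations $(\tilde Bp)_i=\tilde\pi$ $(i\in\Sigma)$ and $\sum p_i=1$, for a vector $p$ supported on $\Sigma$ and a number $\tilde\pi$. They are non-singular when $\tilde B=B$. So their solution is positive on $\Sigma$ and has $\tilde\pi=\pi_\Sigma+O(\delta)$. Then $\xi=p/(1-\theta\tilde\pi)$ is an equilibrium of

$$\dot\xi_i=\kappa_i\xi_i\Phi_i(\xi),$$

with $\Phi_i(\xi)<0$ for $i\notin\Sigma$, $i\geq1$.

The Jacobian $\mathcal J$ at this point is block triangular. Its eigenvalues for $i\notin\Sigma$ are $\kappa_i\Phi_i<0$. The remaining block is $\operatorname{diag}(\kappa_i\xi_i)\,Q$, where $Q=-\mathbf 1\mathbf 1^T+\theta\tilde B_{\Sigma\Sigma}$. For $a\ne0$,

$$a^TQa\le-(\mathbf 1^Ta)^2+\theta\left(|\mathbf 1^Ta|\,\|a\|-(1-m\delta)\|a\|^2\right)<0 .$$

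By Lyapunov's criterion, all eigenvalues of $\mathcal J$ have negative real part.

Apply the implicit function theorem to $w'=w$ and $H_i/\varepsilon=0$ $(i\in\Sigma)$, on the invariant face where $\xi$ vanishes outside $\Sigma$. It gives a fixed point of (16) within $O(\varepsilon)$ of $(0,\xi)$. The derivative of (16) there is

$$\begin{pmatrix}O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&I+\varepsilon\mathcal J+O(\varepsilon^2)\end{pmatrix}.$$

One eigenvalue is $O(\varepsilon)$. The others are $1+\varepsilon\omega+o(\varepsilon)$, with $\omega$ an eigenvalue of $\mathcal J$. The fixed point is therefore attracting for small $\varepsilon$. In its basin the rate $R$ exists, and by (16)

$$n\log R=H_0=H_*+\tau'\{\pi_\Sigma+O(\delta)\}.$$

These values are distinct for small $\delta$. The cycles are hyperbolic, so they persist, with distinct rates, when $A$ is perturbed. ∎

## 4 Non-existence of the rate

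**Theorem 3** *Let $\gamma_0\in(0,1)$ and $d\ge5$. There is a non-empty open set of pairs $(A,x^{(0)})$ on which, for every $\gamma$ in a neighbourhood of $\gamma_0$,*

$$\liminf_{k\to\infty}R_k<\limsup_{k\to\infty}R_k .$$

**Proof.**

Take first $d=5$. Apply Theorem 1 with $\eta=0.01$ and
$$(Bp)_i=p_1+p_{i-1}-2p_{i+1},$$
with indices modulo $3$. Writing $P=p_1p_2+p_2p_3+p_3p_1$, we have $\pi(p)=p_1-P$. By (2), the increment of $q_i=\tau^{-1}\log p_i$ at each return is within $0.01$ of

$$\varphi_i=p_{i-1}-2p_{i+1}+P .$$

In particular its modulus is less than $3$.

Start in the non-empty open subset of $\mathcal U$ where $p_1p_2p_3<10^{-3}$. This inequality implies $\min p_i<0.1$, hence $P\le0.2925$ and $\sum\varphi_i=3P-1<-0.12$. It is therefore preserved, and $\sum q_i$ falls by at least $0.09$ at every return. Let $i(l)$ be an index minimising $q_i^{(l)}$. Then

$$q^{(l)}_{i(l)}\le-0.03\,l. \tag{18}$$

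The index $i(l)$ is not eventually constant. Suppose, for instance, that it is eventually $3$. Then $p_3\to0$. Since $\varphi_2-\varphi_1\ge1-4p_3$, it follows that $p_2\to1$. But then $\varphi_3-\varphi_1\to3$, so $q_3-q_1\to\infty$, a contradiction.

For large $l$ the index cannot pass from $3$ to $2$. If it did, (18) would make both $p_2^{(l)}$ and $p_3^{(l)}$ small, so $\varphi_2-\varphi_3$ would be close to $3$. The difference $q_2-q_3$, non-negative at time $l$, would then be positive at time $l+1$.

The $\varphi_i$ are cyclically symmetric. Hence each of the passages $1\to2$, $2\to3$ and $3\to1$ occurs infinitely often.

At a passage from $i$ to $i+1$ at time $l$, both $q_i$ and $q_{i+1}$ are at most $-0.03\,l+3$. They remain at most $-0.015\,l+3$ until time $l'=l+\lfloor l/200\rfloor$. Throughout this interval $p$ is within $o(1)$ of the third vertex. Thus $\pi(p)=1+o(1)$ after the passages $2\to3$, and $\pi(p)=o(1)$ after the passages $3\to1$.

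Suppose that $R_k\to R$. Then $R\ge(1-\gamma)^2>0$, and on these intervals

$$\frac1{l'-l}\log\frac{f(x^{(nl')})}{f(x^{(nl)})}\to n\log R .$$

By (3), $n\log R$ is within $0.01\,\tau'$ of both $H_*$ and $H_*+\tau'$, which is impossible.

For $d>5$, use the $(d-2)\times(d-2)$ matrix with entries $B_{\min(i,3),\min(j,3)}$. The vector $(p_1,p_2,\sum_{i\ge3}p_i)$ then satisfies (2) and (3) for the original game, and the same argument applies. The set of pairs is open because $z^{(0)}$ depends continuously on $(A,x^{(0)})$ when the eigenvalues are simple. ∎

**Remark 2** The logarithm of $f(x^{(k+1)})/f(x^{(k)})$ is a continuous function of $z^{(k)}$. The orbits in Theorem 3 therefore have no limiting empirical distribution, whether periodic or chaotic. The gap that we obtain between $\liminf R_k$ and $\limsup R_k$ is very small. We do not know whether the theorem holds for $d=3$ or $4$.

## 5 The two-dimensional case

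In the plane we obtain a large gap, for almost every starting point, at specially chosen condition numbers. We do not claim that these condition numbers form a set of positive measure.

**Theorem 4** *Let $\gamma\in(0,1)$ and $d=2$. There are arbitrarily large $\rho$ such that, for Lebesgue almost every starting point, every number in $[(1-\gamma)^2,R_{\max}]$ is a limit point of $(R_k)$.*

The proof uses two classical results.

* *Fatou's theorem* [13]. Every attracting or parabolic cycle of a rational map of degree at least two attracts the orbit of a critical point.
* *Mañé's theorem* [10], see also [12, Chapter III]. For a $C^2$ map of a compact interval into itself, a compact forward-invariant set has Lebesgue measure zero if it contains no critical point and all its periodic points are hyperbolic repelling.

**Proof.**

The process is the map $F$ of (6), and all $N$ below are large. Orbits are bounded, since $F(y)<y$ above $y_*$. So $\log R_k$ differs by $O(1/k)$ from the mean of the bounded function $h(y)=h_0(b(y))$ over the first $k$ iterates.

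Let $Y=[0,y_*]$. As $F(y_c)>y_*$, there are inverse branches $\phi_0:Y\to[0,y_c)$ and $\phi_1:Y\to(y_c,y_*]$. On $[0,y_c]$ we have $F(y)\ge2y$, so the iterates of $\phi_0$ converge to $0$. The interval $\phi_1(Y)$ is bounded away from $0$ uniformly in $N$, and (7) shows that $\phi_1$ contracts it uniformly in $\log y$. At the fixed point of $\phi_1$ we have $1-\gamma Nb=-1$, that is, $\gamma/\mu=2/(1+\rho)$. The values of $h$ at the two fixed points are thus

$$\ell_0=\log\left[(1-\gamma)^2\right],\qquad\ell_1=\log R_{\max}.$$

We describe in **(i)** a family of parameter intervals, refine them in **(ii)**, identify the behaviour of almost every orbit in **(iii)**, and conclude in **(iv)**.

**(i).** A *branch* over a compact interval $\mathcal N$ of parameters is a family of maps $\phi:Y\to[0,\infty)$, continuous in $(N,y)$, with $F^k\circ\phi=\mathrm{id}$ for a fixed $k$. Call it *swept* if

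* $F(y_c)\in\phi(Y)\subset(y_*,\infty)$ for all $N\in\mathcal N$, and
* the point $s(N)=\phi^{-1}(F(y_c))$ reaches both ends of $Y$ as $N$ varies.

Swept branches exist beyond any given large $N_0$. Indeed, choose $q\geq2$ such that $J_N^q(Y)$ lies above $F(y_c)$ at $N=N_0$. As $N\to\infty$ this interval stays bounded while $F(y_c)\to\infty$, so the critical value crosses it.

The intermediate value theorem also gives a refinement rule. Let $\phi$ be swept, and let $\psi$ be a branch with values in $Y$ over a subinterval of $\mathcal N$. If $s\le\min\psi(Y)$ at one of its parameters and $s\ge\max\psi(Y)$ at another, then $\phi\circ\psi$ is swept over a smaller interval.

Fix a probability measure equivalent to Lebesgue measure on $(0,\infty)$. Call $N$ *$(i,\delta)$-good* if, for some $k\ge1/\delta$,

$$\Big|\frac1k\sum_{j<k}h(F^j(y))-\ell_i\Big|<2\delta$$

on a set of measure greater than $1-\delta$. This is an open condition on $N$. We show that, for any $i\in\{0,1\}$ and $\delta>0$, every swept branch can be refined to one whose parameters are all $(i,\delta)$-good.

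**(ii).** Using the rule, replace $\phi$ by $\phi\circ\phi_i^r$ with $r$ large. Put

$$X=\{y\in Y:F(y)\ge\min\phi(Y)\},\qquad\Gamma=\phi^{-1}\circ F=F^n:X\to Y .$$

For $r$ large enough, the mean of $h$ over the first $n$ iterates of any $y\in X$ is within $\delta$ of $\ell_i$, uniformly in $N$.

The interval $X$ lies strictly between $\phi_0(Y)$ and $\phi_1(Y)$. The map $\Gamma$ is unimodal, has $\Gamma(y_c)=s$, and sends both ends of $X$ to the same end $e$ of $Y$. Reversing the order on $Y$ if necessary, regard $e$ as the left end. Let $\phi_e$ be whichever of $\phi_0,\phi_1$ has $e$ in its image.

Restrict to a parameter interval on which $s\ge y_c$ and $s$ reaches both $y_c$ and the right end of $Y$. The left and right inverses $\Gamma_-^{-1}$ and $\Gamma_+^{-1}$ are defined on $[e,s]$, which contains $[e,y_c]$. Hence

$$\psi_l=\Gamma_+^{-1}\circ(\Gamma_-^{-1})^l\circ\phi_e$$

is a branch with values to the right of $y_c$. By the rule, $\phi\circ\psi_l$ is swept over some interval $\mathcal N_l$. For $N\in\mathcal N_l$,

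$$s\in X,\qquad\Gamma^j(y_c)\in X\cap[e,y_c]\quad(2\le j\le l+1),\qquad\Gamma^{l+2}(y_c)\in\phi_e(Y). \tag{19}$$

**(iii).** Consider a limit of parameters $N_l\in\mathcal N_l$ along a subsequence $l\to\infty$. At this limit $s\in X$, and $\Gamma^j(y_c)\in X\cap[e,y_c]$ for all $j\ge2$. Since $\Gamma$ is increasing there, these points converge to a fixed point $a\le y_c$.

We have $s\ne y_c$. Otherwise $F^n$ would map a small neighbourhood of $y_c$ into itself for all nearby parameters, contrary to the last part of (19). Thus $e<a<y_c<s$.

The rational map $F$ has degree three, and its four critical points are simple and real. They are $y_c$, $y_*$, the pole $-1/(N+1)$ and the negative zero of (7). All critical values of $F^n$ therefore lie in $\mathbb R\cup\{\infty\}$, and $\Gamma_-^{-1}$ extends holomorphically to the simply connected domain $(\mathbb C\setminus\mathbb R)\cup(e,s)$. It maps this domain into itself and omits $y_c$. By Schwarz's lemma, $a$ is a repelling fixed point of $\Gamma$.

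The critical orbit converges to $a$, so it lands on $a$, and injectivity of the left branch gives $\Gamma^2(y_c)=a$. Consequently $[a,s]\subset X$ is invariant under $\Gamma$ and has $y_c$ in its interior.

The orbit of $y_c$ ends on a repelling cycle, $y_*$ maps to the fixed point $0$, and the two negative critical points remain in $[-\infty,0]$. Real cycles have real multipliers, so Fatou's theorem shows that every cycle in $(0,\infty)$ is repelling. Now consider

$$\hat F(t)=\frac{\rho\,t\,(t^2-y_*)}{1+(N+1)t^2},\qquad\hat F(t)^2=F(t^2).$$

This map preserves every large interval $[-T,T]$, and its only real critical points are $\pm\sqrt{y_c}$. All its real cycles are repelling, including $0$, whose multiplier is $1-\gamma N$. Apply Mañé's theorem to the set of $t\in[-T,T]$ for which the orbit of $t^2$ avoids $(a,s)$. It follows that almost every orbit of $F$ enters $(a,s)$.

Such an orbit then returns to $X$ every $n$ steps, so its means of $h$ are eventually within $2\delta$ of $\ell_i$. The limit parameter is therefore $(i,\delta)$-good. This holds for every such limit, so by openness and compactness all of $\mathcal N_l$ is $(i,\delta)$-good for large $l$.

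**(iv).** Repeat the refinement with $\delta=2^{-j}$ and $i=j\bmod2$, for $j=1,2,\dots$. Take $N$ in the intersection of the resulting nested compact intervals. By the Borel–Cantelli lemma, both $\ell_0$ and $\ell_1$ are limit points of $\log R_k$ for almost every $y^{(0)}$, and hence for almost every $x^{(0)}$. Since $\log R_{k+1}-\log R_k\to0$, so is every intermediate value. ∎
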